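\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\K}{\mathcal{K}}
\newcommand{\loss}{\mathcal{L}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dis}{dis}


\begin{document}

\title{The Cost of Switching Partitions in Adaptively Blocked Filtering of Large-Scale Dynamic Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocking makes particle filtering feasible in high dimension, but it introduces a bias near the borders of the blocks. Bertoli and Bishop (2014) spread this bias over the field by cycling through several partitions. We ask whether switching only moves the error around or also creates error of its own. We measure error by the loss in predictive log-likelihood per site and time step, and we find its worst-case order with no weak-coupling assumption. For cubes of side $b$ in a $d$-dimensional lattice, cycling through $m$ evenly staggered partitions has a loss of exact order $\min\{m^d/b,\,1/m\}$. The loss is thus of order $1/b$ for a fixed partition and for a partition that moves one site per step, but it rises to $b^{-1/(d+1)}$ in between. No schedule of such cubes does worse than this, even if it depends on the data. On any graph, switching between two partitions costs at most a constant times the fraction of border sites. With three partitions the loss can stay of maximal order while that fraction tends to zero. The extra error arises because a moving border makes the filter count the same evidence many times.
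\end{abstract}

\section{Introduction}

A particle filter approximates the conditional law of a hidden state by a weighted random sample. In a model with many sites the weights degenerate unless the sample is exponentially large, and the usual remedy is to localise the update \cite{farchi}. The simplest local method divides the sites into blocks and, at every step, replaces the predicted law by the product of its block marginals. The idea goes back to the factored filter of Boyen and Koller \cite{bk}.

Rebeschini and van Handel \cite{rvh} proved that the block particle filter has a local error which is bounded uniformly in time and dimension, provided that the dynamics are weakly coupled. They relaxed the condition in \cite{rvh2}. Bounds under conditions of this kind are also known for enlarged blocks \cite{bb2}, smoothing \cite{finke}, factorial models \cite{rimella} and parameter learning \cite{ningion}. Some such condition is to be expected in a site-wise bound, because filters in infinite dimension can undergo phase transitions \cite{rvh3}.

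\subsection{Background: The Motivating Paper}

The bias bound of \cite{rvh} is large at the border of a block and small at its centre. Bertoli and Bishop \cite{bb} propose to even it out by using $m$ partitions in rotation. Under weak coupling, they state a bound on the time-averaged bias at a site $v$ that is proportional to
$$
	\vartheta_m(v)=\frac1m\sum_{j=0}^{m-1}e^{-\beta\, d_j(v)},
$$
where $d_j(v)$ is the distance from $v$ to the border of its block in the $j$th partition. Partitions that change with time also appear in \cite{ning24}, and in \cite{min}, where they are learned from the particles.

The quantity $\vartheta_m(v)$ does not depend on the order of the partitions. If they are translates of each other, its average over $v$ does not depend on $m$ either. In this picture, switching redistributes a fixed amount of error at no cost. The adaptive filter is meant for use well beyond the weakly coupled regime, so it is natural to ask whether the picture survives there. \emph{What does switching itself cost, and does it matter how many partitions are used, or in which order?} We know of no earlier work on this question.

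\subsection{Contribution}

We answer the question for the likelihood computed by the filter, which is the quantity used in model comparison and parameter learning. We assume only that the local transition densities are bounded above and below.

For a fixed partition the likelihood error is a surface term. This is the familiar surface estimate of statistical mechanics, and we claim no novelty for it. For a moving partition the estimate fails. We prove upper and lower bounds, matching up to constants, for every evenly staggered cycle of cubic partitions and for the worst of all cubic schedules. We show that reordering a cycle can change the order of its error. We also show that three is the smallest number of partitions for which switching can destroy consistency. To our knowledge these are the first bounds for a switched blocked filter that need no mixing condition, and the first lower bounds on the cost of switching.

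\subsection{Paper Organization}

Section 2 describes the model, and Section 3 defines the filter and its loss. Section 4 states the results and outlines the proofs. Section 5 discusses their meaning and their limits. The upper bounds are proved in Section 6 and the lower bounds in Section 7. The proofs are self-contained.

\section{Problem Setup}

We use the model of \cite{rvh,bb} and allow it to vary with time. Let $G=(V,E)$ be a finite graph and let $r\ge1$. Write $N(v)$ for the ball of radius $r$ about $v$, and put $\Delta=\max_v|N(v)|$. For $A\subseteq V$ let
$$
	\partial A=\{v\in V: N(v)\text{ meets both $A$ and }V\setminus A\}.
$$
The hidden chain $(X_n)_{n\ge0}$ takes values in a product $\prod_v\mathbb{X}^v$ of Polish spaces and has an arbitrary initial law $\mu$. With respect to product reference measures, the transition and observation densities are
$$
	p_n(x,z)=\prod_{v\in V}p_n^v(x,z^v),\qquad g_n(x,y)=\prod_{v\in V}g_n^v(x^v,y^v),
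$$
where $p^v_n(x,z^v)$ depends on $x$ only through $x^{N(v)}$. Our one assumption is that
\begin{equation}\label{eq:eps}
	\varepsilon\le p_n^v(x,z^v)\le\varepsilon^{-1}\quad\text{for all }n,v,x,z,\qquad \lambda\triangleq\log(1/\varepsilon),
\end{equation}
for some $0<\varepsilon<1$. In \cite{rvh,bb}, $\varepsilon$ must be close to one. Here it is arbitrary, and so are the $g_n^v$.

In the \emph{lattice case}, $G$ is a $d$-dimensional discrete torus whose side is a multiple of $b$ and is at least $3b$. For a shift $s=(s^1,\dots,s^d)\in(\mathbb{Z}/b\mathbb{Z})^d$, let $\K(s)$ be the partition into the cubes $s+bz+\{0,\dots,b-1\}^d$, $z\in\mathbb{Z}^d$. We write $|s^i-t^i|$ for distance on the cycle $\mathbb{Z}/b\mathbb{Z}$, and $\mathbf 1=(1,\dots,1)$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $r$.

\section{Adaptively Blocked Filtering and Its Likelihood}

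Let $\mathsf P_n$ be prediction by $p_n$. Let $\mathsf C_n$ be correction, that is, multiplication by $g_n(\cdot,Y_n)$ followed by normalisation. Write $\rho^K$ for the marginal of $\rho$ on $K$, and put $\mathsf B(\K)\rho=\bigotimes_{K\in\K}\rho^K$. A \emph{schedule} is a sequence $\sigma=(\K_n)_{n\ge1}$ of partitions of $V$. The exact filter and the adaptively blocked filter start from $\pi_0=\tilde\pi_0=\mu$ and satisfy
$$
	\pi_n=\mathsf C_n\mathsf P_n\pi_{n-1},\qquad \rho_n=\mathsf P_n\tilde\pi_{n-1},\qquad \tilde\pi_n=\mathsf C_n\mathsf B(\K_n)\rho_n.
$$
Their likelihoods are
$$
	Z_n=\prod_{k=1}^n(\mathsf P_k\pi_{k-1})\big(g_k(\cdot,Y_k)\big),\qquad
	\tilde Z_n=\prod_{k=1}^n(\mathsf B(\K_k)\rho_k)\big(g_k(\cdot,Y_k)\big).
$$
The particle algorithm estimates $\tilde Z_n$ by multiplying its mean block weights; see \cite[Theorem 5]{ning26} for convergence with a fixed partition. The gap between $\tilde Z_n$ and $Z_n$ is therefore the part of the error that more particles cannot remove.

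As functions of the observations, $Z_n$ is the density of their true law $\mathbf P$, and $\tilde Z_n$ is the density of another probability law $\tilde{\mathbf P}$. We define the \emph{loss} of a schedule in a given model, and its \emph{cost}, by
$$
	\loss(\sigma)=\limsup_{n\to\infty}\frac1{n|V|}\,\mathbf E\log\frac{Z_n}{\tilde Z_n},\qquad
	\Gamma(\sigma)=\sup\frac{\loss(\sigma)}{\lambda}.
$$
The supremum runs over all $\varepsilon$ and all models on $G$ that satisfy \eqref{eq:eps}. Thus $\Gamma(\sigma)$ is the best constant in the inequality $\loss(\sigma)\le\Gamma(\sigma)\log(1/\varepsilon)$.

By the chain rule, $\loss(\sigma)$ is the average relative entropy between the exact and blocked forecasts of a single observation, when the observations arrive one at a time. We always have $0\le\Gamma\le2$ (Lemma \ref{lem:lik}). A forecaster who ignores the data and uses the normalised reference measure also loses at most $2\lambda$. A cost of order one is therefore the worst possible order.

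\section{The Main Results}

For $m$ dividing $b$, let $\sigma_m$ be the cycle through $m$ evenly staggered cubic partitions, so that $\K_n=\K(n(b/m)\mathbf 1)$. The schedule $\sigma_1$ is the fixed partition of \cite{rvh}. We call $\sigma_b$ the \emph{sweep}.

\begin{theorem}[The Cost of a Cycle]\label{thm:cycle}
In the lattice case, for every $m$ dividing $b$,
$$
	c\,\min\Big\{\frac{m^d}{b},\frac1m\Big\}~\le~\Gamma(\sigma_m)~\le~C\,\min\Big\{\frac{m^d}{b},\frac1m\Big\}.
$$
\end{theorem}

The cost peaks at $m=b^{1/(d+1)}$. The next theorem shows that no sequence of shifts is worse than this peak. For shifts $s_1,s_2,\dots$ define
$$
	D_k^i=\min\Big\{b,\ \min_{1\le j<k}\big(j^d+|s_k^i-s_{k-j}^i|\big)\Big\}.
$$
This is a space-time distance from the current border in direction $i$ to the nearest earlier one.

\begin{theorem}[Bounding the Cost of Any Cubic Schedule]\label{thm:any}
In the lattice case let $\K_n=\K(s_n)$. For every $n$, and every observation sequence with $0<Z_n<\infty$,
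$$
	\frac1{|V|}\Big|\log\frac{Z_n}{\tilde Z_n}\Big|~\le~\frac{C\lambda}{b}\sum_{k=1}^n\sum_{i=1}^dD_k^i~\le~C\lambda\big(n\,b^{-1/(d+1)}+\log b\big).
$$
The shifts may depend on the observations. Conversely, for every $b$ there is a periodic sequence of shifts with $\Gamma\ge c\,b^{-1/(d+1)}$.
\end{theorem}

The gap between a fixed and a moving partition is not produced by the normalisation in $\Gamma$.

\begin{corollary}\label{cor:abs}
Let $b=m^{d+1}$ with $m$ large. There is a finite-state model in which every fixed cubic partition, and the sweep, have loss at most $C(\log m)/m$, while $\loss(\sigma_m)\ge c\,m^{d-1}\log m$.
\end{corollary}

The order in which the partitions are visited also matters.

\begin{proposition}[Reordering a Cycle]\label{prop:order}
Every deterministic sequence of shifts has $\Gamma\ge1/(8b)$. The $b$ partitions of the sweep can be arranged in a cycle with $\Gamma\ge c\,b^{-1/2}$.
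\end{proposition}

Finally we allow blocks of other shapes. Call $v$ a \emph{border site} of a partition if $N(v)$ is not contained in a single block.

\begin{theorem}[Two Partitions versus Three]\label{thm:three}
\emph{(a)} On any graph, suppose that $\sigma$ uses only two partitions. Let $\mathcal B$ be the set of sites that are border sites of at least one of them. Then, whatever the switching times,
$$
	|\log(Z_n/\tilde Z_n)|\le 8\lambda\Delta|\mathcal B|\,n+4\lambda|V|,\qquad\text{and so}\qquad\Gamma(\sigma)\le8\Delta|\mathcal B|/|V|.
$$
\emph{(b)} Let $d=2$ and $b=\ell^2$ with $\ell\ge2$. Let $\mathcal S=\K(0)$, and let $\mathcal V$ and $\mathcal H$ be obtained by dividing each square of $\mathcal S$ into vertical and horizontal strips of width $\ell$. Every schedule that uses at most two of $\mathcal S,\mathcal V,\mathcal H$ has $\Gamma\le C/\ell$. The cycle $(\mathcal V,\mathcal S,\mathcal H,\mathcal S)$ has $\Gamma\ge c$.
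\end{theorem}

\subsection{Proof Strategy}

\subsubsection{Steps to Prove the Upper Bounds}

We measure the dependence between a set of sites and its complement by a cross-ratio, as in Birkhoff's work on positive kernels \cite{birkhoff}. The likelihood error is at most the total dependence that blocking removes. Prediction adds a surface term to this dependence, and correction adds nothing. Blocking can \emph{increase} it, since each new block receives its own copy of a shared dependence. The main step shows that the dependence across a hyperplane nevertheless grows only like $j^d$, where $j$ is the time since that hyperplane was last cut.

\subsubsection{Steps to Prove the Lower Bounds}

We build a field whose sites all share one unknown colour. A single weak observation favours some wrong colours. The schedule then repeatedly slices a region and lets the observations join it together again, which multiplies this evidence. We unroll the filter into a Potts model on a graph that branches backwards in time, in the manner of the computation tree of \cite{rvh}. An isoperimetric inequality on this graph shows that the filter becomes confident of one wrong colour after another, at a constant rate.

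\section{Discussion on Switching and Spatial Smoothing}

The mechanism is visible with two regions. Suppose they are known to carry the same bit, and the log-odds of that bit are $h$. A border placed between them gives each region its own copy of the evidence $h$. If the border then moves away and the observations confirm that the two bits agree, the log-odds become $2h$. Similar double counting occurs in loopy belief propagation \cite{weiss}. A fixed border limits the effect, because the regions it separates never share a block again.

This gives an informal reading of Theorem \ref{thm:cycle}. The $m$ partitions divide a block into $m^d$ cells. Between two cuts, a face of the block can pass evidence of strength about $\lambda mb^{d-1}$. Slicing copies this evidence to every cell once per cycle, which costs $\lambda m^d/b$ per site and step. On the other hand, a site can be misled by only about $\lambda$ at a time, which gives the ceiling $\lambda/m$. The orders we obtain are as follows.
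\begin{center}
\begin{tabular}{ll}
\hline
Schedule & Order of $\Gamma$\\ \hline
Fixed cubes, or the sweep & $1/b$\\
The partitions of the sweep in a bad order & at least $b^{-1/2}$\\
$m$ evenly staggered partitions & $\min\{m^d/b,\,1/m\}$\\
The worst schedule of cubes & $b^{-1/(d+1)}$\\
Strips and squares, two of the three partitions & at most $1/\ell$\\
Strips and squares, the cycle $(\mathcal V,\mathcal S,\mathcal H,\mathcal S)$ & $1$\\ \hline
\end{tabular}
\end{center}

Two consequences deserve mention. First, the spatial smoothing sought in \cite{bb} can be had at the optimal order. Run through all $b^d$ shifts by counting in base $b$. Then $\vartheta_m(v)$ is the same at every site. Each coordinate of the shift changes by at most one per step, so $D_k^i\le2$ for $k\ge2$, and $\Gamma\le C/b$. Second, larger blocks can do harm. The cycle $(\mathcal V,\mathcal V,\mathcal H,\mathcal H)$ has cost at most $C/\ell$. Replacing every second partition by the coarser partition $\mathcal S$ raises the cost to order one.

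The results have limits. They concern the ideal blocked filter and its forecasts, and they do not give a site-wise total variation bound. The lower bounds use specially built time-periodic models, in which $\varepsilon$ decreases with $b$ and some observations are noiseless. They therefore do not conflict with weak-coupling estimates. We do not know whether the same orders are attained by time-homogeneous models with $\varepsilon$ fixed.

\section{Proof of the Upper Bounds}

We identify measures with their densities. By \eqref{eq:eps}, each $\rho_k$ and each of its marginals is strictly positive, and both $\rho_k$ and $\mathsf B(\K_k)\rho_k$ lie between $e^{-\lambda|V|}$ and $e^{\lambda|V|}$.

\begin{lemma}[Reduction to One Step]\label{lem:lik}
Let $\beta_k=\sup|\log(\mathsf B(\K_k)\rho_k/\rho_k)|$. Then $\beta_k\le2\lambda|V|$ and $|\log(Z_n/\tilde Z_n)|\le\sum_{k\le n}\beta_k$.
\end{lemma}
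\begin{proof}
The first bound was just noted. The unnormalised measures $\gamma_k=Z_k\pi_k$ and $\tilde\gamma_k=\tilde Z_k\tilde\pi_k$ satisfy
$$
	\gamma_k=g_k(\cdot,Y_k)\,\mathsf P_k\gamma_{k-1},\qquad
	\tilde\gamma_k=g_k(\cdot,Y_k)\,\frac{\mathsf B(\K_k)\rho_k}{\rho_k}\,\mathsf P_k\tilde\gamma_{k-1}.
$$
By induction, $e^{-\sum\beta_k}\gamma_n\le\tilde\gamma_n\le e^{\sum\beta_k}\gamma_n$. Now take total masses.
\end{proof}

Let $\rho$ be a positive density on the sites of $W\subseteq V$, and let $A\subseteq V$. Define $\delta(\rho,A)$ to be the least $\delta\ge0$ such that
\begin{equation}\label{eq:cross}
	\rho(x,z)\,\rho(x',z')\le e^{\delta}\rho(x,z')\,\rho(x',z)
\end{equation}
for all configurations $x,x'$ on $W\cap A$ and $z,z'$ on $W\setminus A$. It depends on $A$ only through $W\cap A$. It is unchanged when $A$ is replaced by its complement, and it vanishes if $W\cap A$ is empty or equal to $W$.

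\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[\emph{(a)}] $\delta(\rho,A\cup A')\le\delta(\rho,A)+\delta(\rho,A')$, and likewise for $A\cap A'$ and $A\setminus A'$.
\item[\emph{(b)}] $\delta(\rho_k,A)\le4\lambda|A|$.
\item[\emph{(c)}] $\beta_k\le\sum_{K\in\K_k}\delta(\rho_k,K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $f=\log\rho$. Write $x_{[A]}$ for $x$ with its coordinates in $A$ replaced by those of a second configuration $y$. For disjoint $A,B$ put
$$
	\Phi(A,B;x)=f(x)-f(x_{[A]})-f(x_{[B]})+f(x_{[A\cup B]}).
$$
Then $\delta(\rho,A)$ is the supremum of $\Phi(A,W\setminus A;x)$ over $x$ and $y$. Choosing $y$ to agree with $x$ on some sites shows that $\Phi(A_0,B_0;x)\le\delta(\rho,A)$ whenever $A_0\subseteq A$ and $B_0\subseteq W\setminus A$. With $B=W\setminus(A\cup A')$ we have the identity
$$
	\Phi(A\cup A',B;x)=\Phi(A,B;x)+\Phi(A'\setminus A,B;x_{[A]}).
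$$
This proves the claim for unions. The other two cases follow by taking complements.

(b) Deleting the factors $p_k^v$ with $v\in A$ shows that $\rho_k$ is within a factor $e^{\pm\lambda|A|}$ of a function of the sites outside $A$.

(c) Integrating \eqref{eq:cross} over some of the coordinates shows that taking a marginal does not increase $\delta$. Integrating it over $x'$ and $z'$, before and after exchanging $z$ with $z'$, shows that $\rho$ is within a factor $e^{\pm\delta}$ of $\rho^{W\cap A}\otimes\rho^{W\setminus A}$. Use these two facts to split off the blocks one at a time.
\end{proof}

\begin{lemma}[Propagation of Dependence]\label{lem:step}
For $k\ge2$ and $A,W\subseteq V$,
$$
	\delta(\rho_k^W,A)\le\sum_{K\in\K_{k-1}}\delta(\rho_{k-1}^K,A)+4\lambda\,|\partial A\cap W|.
$$
\end{lemma}
\begin{proof}
The density of $\tilde\pi_{k-1}$ is $\prod_K\rho_{k-1}^K$ multiplied by functions of single sites. It therefore satisfies \eqref{eq:cross} with $\delta$ equal to the sum in the statement. Next,
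$$
	\rho_k^W(z)=\int\prod_{v\in W}p_k^v(x,z^v)\,\tilde\pi_{k-1}(dx).
$$
Deleting the factors with $v\in\partial A$ changes this by at most a factor $e^{\pm\lambda|\partial A\cap W|}$. The remaining integrand is a function of $(x^A,z^{W\cap A})$ times a function of $(x^{V\setminus A},z^{W\setminus A})$. Integrating against such a kernel preserves \eqref{eq:cross}. Restoring the deleted factors in its four terms adds at most $4\lambda|\partial A\cap W|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}(a)}

Call the two partitions $\K$ and $\K'$. If $A$ is a block of either, or an intersection of two such blocks, then $\partial A\subseteq\mathcal B$. Also, $N(v)$ meets at most $\Delta$ blocks of each partition. Put $\eta=4\lambda\Delta|\mathcal B|$.

Suppose that $k\ge2$ and $\K_k=\K$; the other case is symmetric. Lemmas \ref{lem:basic}(c) and \ref{lem:step} give
$$
	\beta_k\le\eta+\sum_{K\in\K}\sum_{L\in\K_{k-1}}\delta(\rho_{k-1}^L,K).
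$$
If $\K_{k-1}=\K$, the double sum vanishes. Otherwise let $t,\dots,k-1$ be the maximal run of $\K'$ that has just ended, and assume $t\ge2$. Put $\Sigma_s=\sum_{K\in\K}\sum_{L\in\K'}\delta(\rho_s^L,K)$. Since $\K_{t-1}=\K$, Lemma \ref{lem:step} with $A=K$ and $W=L$ gives $\Sigma_t\le\eta$. For $t<s<k$, the same lemma with $A=K\cap L$ and $W=L$ gives $\Sigma_s\le\Sigma_{s-1}+\eta$. Hence $\beta_k\le\eta+\eta(k-t)$.

The lengths of the runs add up to at most $n$. For the first step and the first switch we use $\beta_k\le2\lambda|V|$. Lemma \ref{lem:lik} completes the proof. \qed

\subsection{Proof of the Upper Bounds in Theorems \ref{thm:cycle} and \ref{thm:any}}

Applied directly to a half-space, Lemma \ref{lem:step} gives a bound that can grow exponentially in time when $d\ge2$, because several old blocks contribute at each step. We avoid this by covering half of a block with sets whose history involves only one block at a time.

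\begin{lemma}[Dependence across an Old Border]\label{lem:old}
Let $1\le j<t$ and $L\in\K(s_t)$. Suppose that a coordinate hyperplane along which $\K(s_{t-j})$ cuts divides $L$ into two parts $L^-$ and $L^+$. Then $\delta(\rho_t^L,L^-)\le C\lambda j^db^{d-1}$.
\end{lemma}
\begin{proof}
Choose coordinates so that $L^-=\{x\in L:x_1<0\}$. Fix $u\in L$ with $u_1=-1$. For $t-j\le s\le t$, let $L_s$ be the block of $\K(s_s)$ that contains $u$, and let $[\alpha_s,\alpha_s+b)$ be its range in the first coordinate. Then $-b\le\alpha_s\le-1$ and $\alpha_{t-j}=-b$.

For $s>t-j$, let $W_s$ be the union of those blocks in force at time $s-1$ that meet $L_s$ and have first-coordinate range $[\alpha_{s-1}-b,\alpha_{s-1})$. There are at most $2^{d-1}$ of them. The torus has side at least $3b$, so nothing wraps around, and $W_s\cap L_s=\{x\in L_s:x_1<\alpha_{s-1}\}$. Define
$$
	U_{t-j}=L_{t-j},\qquad U_s=(U_{s-1}\cup W_s)\cap L_s.
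$$

We claim that $U_s\subseteq\{x_1<0\}$, and that its cross-sections at $x_1=\alpha_s,\dots,-1$ form a non-increasing sequence of rectangular boxes containing $(u_2,\dots,u_d)$. This follows by induction. The section at $x_1<\alpha_{s-1}$ is the full section of $L_s$. Every other section is that of $U_{s-1}$ intersected with that of $L_s$.

By the claim, each line parallel to an axis meets $U_s$ in an interval. So at most $2db^{d-1}$ edges leave $U_s$, and $|\partial(U_{s-1}\cup W_s)|\le Cb^{d-1}$. Apply Lemma \ref{lem:step} with $A=U_{s-1}\cup W_s$ and $W=L_s$. Every block in force at time $s-1$, other than $L_{s-1}$, lies entirely inside or entirely outside $A$. Thus
$$
	\delta(\rho_s^{L_s},U_s)\le\delta(\rho_{s-1}^{L_{s-1}},U_{s-1})+C\lambda b^{d-1}.
$$
The initial value is zero, so $\delta(\rho_t^L,U_t)\le C\lambda jb^{d-1}$.

The set $U_t$ lies in $L^-$ and contains the whole segment of $L^-$ through $u$ in direction $1$. As $u$ varies, these sets therefore have union $L^-$. Moreover $U_t$ depends on $u$ only through the blocks $L_{t-j},\dots,L_{t-1}$. In each of the other $d-1$ directions, the $j$ earlier partitions divide the range of $L$ into at most $j+1$ intervals. So there are at most $(j+1)^{d-1}$ distinct sets $U_t$, and Lemma \ref{lem:basic}(a) finishes the proof.
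\end{proof}

We now bound $\beta_k$. If some $D_k^i=b$, we use $\beta_k\le2\lambda|V|$. Otherwise choose $j_i$ attaining the minimum in $D_k^i$. Given $K\in\K(s_k)$, translate it to a cube $K'$ of the partition with shift $(s^1_{k-j_1},\dots,s^d_{k-j_d})$, moving by the least amount in each direction. By Lemma \ref{lem:basic}(a,b),
$$
	\delta(\rho_k,K)\le\delta(\rho_k,K')+8\lambda b^{d-1}\sum_i|s_k^i-s_{k-j_i}^i|.
$$
The cube $K'$ meets at most $2^d$ blocks $L$ of $\K(s_{k-1})$. Each $K'\cap L$ is an intersection of at most one part $L^\pm$ for each direction $i$, as in Lemma \ref{lem:old} with $t=k-1$ and $j=j_i-1$. If $j_i=1$, there is no division in direction $i$. Lemmas \ref{lem:basic}(a), \ref{lem:step} and \ref{lem:old} give $\delta(\rho_k,K')\le C\lambda b^{d-1}\sum_ij_i^d$. Summing over the $|V|/b^d$ blocks yields
$$
	\beta_k\le C\lambda\frac{|V|}b\sum_iD_k^i.
$$
With Lemma \ref{lem:lik}, this is the first inequality of Theorem \ref{thm:any}.

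For the second, fix $i$ and $0<u<b$, and call $k$ \emph{far} if $D_k^i>u$. Two far times at most $(u/2)^{1/d}$ apart have shifts more than $u/2$ apart. So any $\lfloor(u/2)^{1/d}\rfloor+1$ consecutive times contain at most $2b/u$ far times. With $u_0=b^{d/(d+1)}$,
$$
	\sum_{k\le n}D_k^i\le nu_0+\int_{u_0}^b\frac{2b}u\Big(1+n(2/u)^{1/d}\Big)du\le Cn\,b^{d/(d+1)}+2b\log b.
$$

For $\sigma_m$ and $k>m$, the choices $j=m$ and $j=1$ give $D_k^i\le\min\{m^d,1+b/m\}$. This proves the upper bound in Theorem \ref{thm:cycle}. \qed

\section{Proof of the Lower Bounds}

We use three elementary facts. First, for any event $\mathcal E$, the relative entropy of $\mathbf P$ with respect to $\tilde{\mathbf P}$ is at least
\begin{equation}\label{eq:event}
	\mathbf P(\mathcal E)\log\big(1/\tilde{\mathbf P}(\mathcal E)\big)-\log2.
\end{equation}
Second, blocking preserves independence between groups of coordinates, so relative entropies add over independent subsystems. Third, our models run in \emph{epochs}, each starting with a transition that ignores the previous state. The epochs are then independent under both $\mathbf P$ and $\tilde{\mathbf P}$, so relative entropies also add over epochs. All reference measures in this section are counting measures.

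\subsection{Proof of Proposition \ref{prop:order}}

Give each site two registers with values in $\{1,\dots,q\}$. An epoch has steps $0,\dots,t$. At step $0$, each site writes one fresh uniform symbol in both registers. At each later step, the first registers stay in place and the second registers move one site in direction $1$. After every step, each register is independently redrawn uniformly with probability $1/q$. Everything is observed at step $t$, and nothing before. Condition \eqref{eq:eps} holds with $\lambda=4\log q$.

The pairs of registers that start together are independent subsystems. Call a pair \emph{broken} if its registers lie in different blocks at some step. Under $\tilde{\mathbf P}$, a broken pair is observed to be equal with probability $1/q$. Under $\mathbf P$, this has probability at least $(1-1/q)^{2t+2}$. Apply \eqref{eq:event} and let $q\to\infty$. If a fraction $\phi$ of the pairs is broken in every epoch, we obtain $\Gamma\ge\phi/(4(t+1))$.

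For $t=1$, any cubic schedule has $\phi=1/b$. This proves the first claim, and also the second when $b$ is bounded.

For large $b$ put $\ell=\lfloor\sqrt b\rfloor$, and list $0,\dots,b-1$ one residue class modulo $\ell$ after another. Use the diagonal shifts cyclically in this order. Any $2\lceil b/\ell\rceil$ consecutive steps include a whole class, and the gaps of a class around $\mathbb{Z}/b\mathbb{Z}$ are at most $2\ell$. Take $t=2\ell+2\lceil b/\ell\rceil\le b$. After step $2\ell$, each pair spans a fixed stretch of $2\ell$ edges, and some later step cuts one of these edges. Hence $\phi=1$ and $\Gamma\ge c\,b^{-1/2}$. \qed

\subsection{A Field in Which Evidence Is Multiplied}

Fix integers $M\ge2$ and $\ell,\tau\ge1$. A \emph{box} $\Lambda$ is a cube of side $M\ell$, smaller than the torus, divided into $M^d$ \emph{cells} of side $\ell$. In each direction the cells form $M$ \emph{slabs}.

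A schedule of period $T$ \emph{slices} $\Lambda$ if each period consists of $d$ \emph{rounds} of the following form. The $i$th round has some \emph{cutting} steps followed by $\tau$ \emph{quiet} steps. At a cutting step, each block meets $\Lambda$ in a union of slabs normal to direction $i$. Any two of these slabs are separated at some cutting step of the round. At a quiet step, $\Lambda$ lies in a single block.

\begin{proposition}\label{prop:slice}
Suppose that $\sigma$ slices each of a family of disjoint boxes covering a fraction $\alpha$ of $V$. Let $Q$ be any integer with
\begin{equation}\label{eq:Q}
	QT\ge dM\ell+2,\qquad Q\ge2M^{d-1},\qquad M^Q\ge\Theta^{20},\quad\text{where }\Theta=100\,dQT|\Lambda|.
\end{equation}
Then there is a finite-state nearest-neighbour model satisfying \eqref{eq:eps} with $\lambda=5d(d+2)Q\log M$, in which
$$
	\loss(\sigma)\ge c\,\lambda\,\frac\alpha T\min\Big\{1,\frac{\tau M^{d-1}}\ell\Big\}.
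$$
\end{proposition}

Every sufficiently large $Q$ satisfies \eqref{eq:Q}. The boxes will be independent and the remaining sites will have a single state, so we treat one box. Put
$$
	q=2Q,\qquad J=5dQ\log M,\qquad R=\tfrac13\min\{\ell^d,\tau(M\ell)^{d-1}\},\qquad F=\tfrac1{12}JRM^d.
$$
From \eqref{eq:Q} we have $J\ge100\log\Theta$. Since $J/18\le F\le J|\Lambda|$, it follows that $5\log\Theta\le F\le\Theta^2$.

\paragraph{The dynamics.} Each site carries a \emph{colour} in $\{1,\dots,q\}$ and a binary \emph{flag}. To \emph{copy} a colour $x$ means to draw $z$ with probability proportional to $e^{-J\mathbf 1\{z\ne x\}}$. Equivalently, one keeps $x$, except that with a probability at most $qe^{-J}$ one redraws it uniformly.

An epoch lasts $3Q$ periods. At its first step all colours are drawn independently and uniformly. During the next $QT-2$ steps, a fixed corner of $\Lambda$ copies itself, and every other site copies a neighbour that is closer to this corner. From step $QT$ onwards, each site copies itself. We number the rounds after step $QT$ by $j=1,\dots,2dQ$.

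At each quiet step from step $QT$ onwards, the flag of $v$ equals $0$ with probability $(1-e^{-J})e^{-Jn_v}$. Here $n_v$ counts the directions $i$ for which $v+e_i$ lies in $\Lambda$ and differed in colour from $v$ at the previous step. At all other steps the flags are fair coins. Flags are drawn independently of the new colours. Every local transition probability is at least $e^{-(d+2)J}$, so \eqref{eq:eps} holds with the stated $\lambda$.

\paragraph{The observations.} Put $j_0=M^{d-1}$, and $j_a=(Q+a)d$ for $1\le a\le Q$. Each site reports the following bits and nothing else.
\begin{itemize}
\item \emph{Checks.} Its flag, at each quiet step from step $QT$ onwards.
\item \emph{Seed.} At the last step of round $j_0$, a bit that equals $0$ with probability $\exp((h_a-1)/|\Lambda|)$ when its colour is $a$. Here $h_a=FM^{j_0-j_a}$ for $a\le Q$, and $h_a=0$ for $a>Q$. Note that $h_a\le FM^{-Q/2}\le1$.
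\item \emph{Tests.} At the last step of round $j_a$, the indicator that its colour is $a$.
\end{itemize}

Let $\mathcal E$ be the event that all reported bits in the epoch are $0$. With probability at least $1-3QT|\Lambda|(q+1)e^{-J}\ge0.99$, no colour is redrawn and no flag with $n_v=0$ is raised. In that case all sites share one uniform colour from step $QT-1$ onwards. This colour exceeds $Q$ with probability $1/2$, and then the seed bits all vanish with probability $1/e$. Thus
\begin{equation}\label{eq:true}
	\mathbf P(\mathcal E)\ge1/6.
\end{equation}
We will show that $\tilde{\mathbf P}(\mathcal E)\le e^{-QF/4}$.

\paragraph{The blocked filter on $\mathcal E$.} Let $\nu$ be the law of the colours under the blocked filter at step $QT-1$. Consider laws obtained by choosing a random partition of $\Lambda$ and giving its parts independent uniform colours, as in \cite{fk}. This class is preserved by copying, marginals and products, so it contains $\nu$. Every law in the class is maximal at each constant colouring. Hence $\bar\nu=\nu/\max\nu$ is at most $1$, and equals $1$ on constant colourings.

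We now define graphs $H_j$. A \emph{layer} is a copy of the vertex set $\Lambda$. \emph{Vertical} edges join vertices with the same site label in successive layers. \emph{Horizontal} edges are the lattice edges of the cube $\Lambda$ within a layer.

The graph $H_0$ has a \emph{root} layer with horizontal edges, joined vertically to a \emph{top} layer. To form $H_j$, take one copy $H^S$ of $H_{j-1}$ for each of the $M$ slabs $S$ of round $j$. Add one new layer for each step of the round, and join successive new layers vertically. In the first new layer, join each site $v\in S$ vertically to the top vertex $v$ of $H^S$. The last new layer is the top of $H_j$, and the $\tau$ new layers just below it receive horizontal edges. Each $H_j$ is connected, and $|H_j|\le2T|\Lambda|M^j$. Therefore
\begin{equation}\label{eq:size}
	q|H_j|\le\Theta M^{2dQ}\le e^{J/2}\qquad(j\le2dQ).
\end{equation}

For $j\ge j_0$, the graph $H_j$ contains $M^{j-j_0}$ copies of $H_{j_0}$. We call the vertices in their top layers \emph{seed vertices}. For a vertex set $A$, let $f(A)$ be the fraction of the seed vertices that lie in $A$, and let $\cut(A)$ be the number of edges leaving $A$. For a colouring $x$ of $H_j$, let $A_a$ be the set of vertices of colour $a$, and let $\dis(x)$ be the number of edges whose ends differ in colour. Define
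\begin{equation}\label{eq:w}
	w_j(x)=\Big(\prod_{\text{root layers}}\bar\nu\Big)\exp\Big(-J\dis(x)+\sum_ah_aM^{j-j_0}f(A_a)\Big)\prod_{a\ge1:\,j_a\le j}\chi_a(x).
\end{equation}
Here $\chi_a$ is the indicator that colour $a$ is absent from the top layer of every copy of $H_{j_a}$ in $H_j$. The sum over $a$ is omitted when $j<j_0$.

\begin{lemma}[Unrolling the Filter]\label{lem:unroll}
On $\mathcal E$, the blocked filter's law of the colours after round $j$ is the law of the top layer of $H_j$ under the normalised weight $w_j$.
\end{lemma}
\begin{proof}
We argue by induction on $j$. A step of copying adds a layer, with weight $e^{-J}$ for each vertical edge whose ends differ. During the cutting steps nothing is observed and the colours evolve site by site, so blocking commutes with the dynamics. Successive blockings amount to blocking by their common refinement, which is the partition into slabs. The product of the slab marginals is obtained by reading each slab $S$ from its own independent copy $H^S$.

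At a quiet step, blocking has no effect on $\Lambda$. Observing that all flags are $0$ multiplies the weight by a constant, and by $e^{-J}$ for each disagreeing horizontal edge of the previous layer. The case $j=0$ is one such step applied to $\nu$. A zero seed bit contributes a constant times $e^{h_a/|\Lambda|}$ at a vertex of colour $a$. Zero test bits contribute $\chi_a$.
\end{proof}

For a vertex set $A$ of $H_j$ and a cell $U$, let $\phi(U)$ be the fraction of the top vertices of $U$ that lie in $A$. The next lemma shows that the checks tie the cells together, and that slicing does not undo this.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\kappa=R/M^{d-1}$ and $R_j=\min\{R,j\kappa\}$. For every vertex set $A$ of $H_j$ and all cells $U,U'$,
$$
	R_j\,|\phi(U)-\phi(U')|\le\cut(A).
$$
In particular, this holds with $R_j=R$ when $j\ge j_0$.
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. Let $j\ge1$ and $U\ne U'$, and put $\omega=|\phi(U)-\phi(U')|$. Write
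$$
	\cut(A)=\sum_S\cut_S+n_{\rm v}+n_{\rm h},
$$
where the terms count the cut edges in the copies $H^S$, the new vertical edges and the new horizontal edges. For a cell or slab $B$ within $S$, let $\phi^0(B)$ be the fraction of $B$ that lies in $A$ in the top of $H^S$. Among the $\tau$ new layers with horizontal edges, choose one with at most $n_{\rm h}/\tau$ cut edges, and let $\phi^*(B)$ be the fraction in that layer.

Any two of $\phi^0(B)$, $\phi^*(B)$ and $\phi(B)$ differ by at most $\ell^{-d}$ times the number of new vertical cut edges over $B$. In the chosen layer, the indicator of $A$ is constant along any lattice line with no cut edge. Two cells in a common row are met by the same $\ell^{d-1}$ lines, and any two cells are linked by at most one move in each direction. Two slabs are met by the same $(M\ell)^{d-1}$ lines. Hence
$$
	|\phi^*(U)-\phi^*(U')|\le\frac{n_{\rm h}}{\tau\ell^{d-1}},\qquad
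	|\phi^*(S)-\phi^*(S')|\le\frac{n_{\rm h}}{\tau(M\ell)^{d-1}}.
$$
The first of these gives
\begin{equation}\label{eq:direct}
	\omega\le\frac{n_{\rm v}}{\ell^d}+\frac{n_{\rm h}}{\tau\ell^{d-1}}.
\end{equation}

For a second estimate, let $U\subseteq S$ and $U'\subseteq S'$. The induction hypothesis gives $R_{j-1}|\phi^0(U)-\phi^0(S)|\le\cut_S$, and likewise for $U'$. If $S\ne S'$, compare in turn
$$
	\phi(U),\quad\phi^0(U),\quad\phi^0(S),\quad\phi^*(S),\quad\phi^*(S'),\quad\phi^0(S'),\quad\phi^0(U'),\quad\phi(U').
$$
If $S=S'$, pass directly from $\phi^0(U)$ to $\phi^0(U')$. In both cases
\begin{equation}\label{eq:past}
	R_{j-1}\,\omega\le\sum_S\cut_S+R\Big(\frac{2n_{\rm v}}{\ell^d}+\frac{n_{\rm h}}{\tau(M\ell)^{d-1}}\Big).
\end{equation}
Add $\kappa$ times \eqref{eq:direct} to \eqref{eq:past}. The coefficient of $n_{\rm v}$ is at most $3R/\ell^d\le1$. The coefficient of $n_{\rm h}$ is $2R/(\tau(M\ell)^{d-1})\le1$. Thus $(R_{j-1}+\kappa)\,\omega\le\cut(A)$.
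\end{proof}

\begin{lemma}[Isoperimetry]\label{lem:iso}
Let $j\ge j_0+d$, and let $A$ be a vertex set of $H_j$ that contains no top vertex. Then $RM^df(A)\le3\cut(A)$.
\end{lemma}
\begin{proof}
We first show that for all $j\ge j_0$, all vertex sets $A$ of $H_j$ and all cells $U$,
\begin{equation}\label{eq:seed}
	f(A)\le\phi(U)+3\cut(A)/R.
\end{equation}
For $j=j_0$, $f(A)$ is the average of $\phi$ over the cells, and Lemma \ref{lem:rigid} applies. For $j>j_0$, $f(A)$ is the average of the corresponding fractions in the $M$ copies $H^S$. Choose a cell $U_S$ in each slab $S$. By induction,
$$
	f(A)\le\frac1M\sum_S\Big(\phi^0(U_S)+\frac{3\cut_S}R\Big).
$$
Following the vertical edges and then using Lemma \ref{lem:rigid} gives $\phi^0(U_S)\le\phi(U)+\cut(A)/\ell^d+\cut(A)/R$. Since $\ell^d\ge3R$ and $3/M+1/3+1\le3$, we obtain \eqref{eq:seed}.

Now let $j\ge j_0+d$. The last $d$ rounds slice in $d$ different directions. So $H_j$ contains $M^d$ disjoint copies of $H_{j-d}$, one for each cell $U$. For $v\in U$, the vertical path descending from the top vertex $v$ of $H_j$ reaches the top vertex $v$ of the copy belonging to $U$. These paths are disjoint, and they use no edge of any copy.

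The upper end of each path is outside $A$. A path whose lower end is in $A$ must therefore contain a cut edge. Let $n_U$ count the cut edges on the paths of $U$. Let $\cut_U$ and $f_U$ be the cut and the seed fraction within the copy belonging to $U$. Applying \eqref{eq:seed} to that copy and the cell $U$ gives
$$
	f_U\le\frac{n_U}{\ell^d}+\frac{3\cut_U}R\le\frac{3(n_U+\cut_U)}R.
$$
Sum over $U$, and use $\sum_Uf_U=M^df(A)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slice}]
Fix $1\le a\le Q$ and let $j=j_a$. Let $\Omega^+$ be the total weight of $w_j$, and let $\Omega^-$ be the total weight with the factor $\chi_a$ left out. By Lemma \ref{lem:unroll}, $\Omega^+/\Omega^-$ is the $\tilde{\mathbf P}$-probability that all bits of test $a$ are $0$, given that all earlier bits and the current flags are $0$. In \eqref{eq:w}, the coefficient of $f(A_{a'})$ is $FM^{d(a-a')}$ for $a'\le Q$, and it is zero for $a'>Q$.

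The constant colouring $a$ passes all the earlier tests and has weight $e^F$. Hence $\Omega^-\ge e^F$.

Now let $w_j(x)>0$, and consider a colour $a'\le a$. The graph $H_j$ contains $M^{d(a-a')}$ disjoint copies of $H_{j_{a'}}$, and $A_{a'}$ avoids the top layer of each. Summing Lemma \ref{lem:iso} over these copies gives
$$
	FM^{d(a-a')}f(A_{a'})\le\frac{3F}{RM^d}\cut(A_{a'})=\frac J4\cut(A_{a'}).
$$
Since $\sum_{a'}\cut(A_{a'})=2\dis(x)$, these colours contribute at most $J\dis(x)/2$ to the exponent. The colours $a'>a$ contribute at most $FM^{-d}\sum_{a'}f(A_{a'})\le F/2$. Keeping only the edges of a spanning tree of $H_j$, and using \eqref{eq:size}, we find
$$
	\Omega^+\le e^{F/2}\sum_xe^{-J\dis(x)/2}\le e^{F/2}\,q\,(1+qe^{-J/2})^{|H_j|}\le q\,e^{1+F/2}.
$$
Thus $\Omega^+/\Omega^-\le qe^{1-F/2}\le e^{-F/4}$, because $F\ge5\log\Theta$.

Multiplying over the $Q$ tests gives $\tilde{\mathbf P}(\mathcal E)\le e^{-QF/4}$. By \eqref{eq:event} and \eqref{eq:true}, the relative entropy per box and epoch is at least $QF/24-\log2\ge QF/48$. An epoch has $3QT$ steps, so $\loss(\sigma)\ge\alpha F/(144\,T|\Lambda|)$. Finally,
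$$
	F=\frac{J|\Lambda|}{36}\min\Big\{1,\frac{\tau M^{d-1}}\ell\Big\},\qquad\lambda=(d+2)J.\qedhere
$$
\end{proof}

\subsection{Completing the Proofs of Theorems \ref{thm:cycle}--\ref{thm:three} and Corollary \ref{cor:abs}}

Let $1\le m\le b$ and $\ell=\lfloor b/m\rfloor$, and use the shifts $s_k=(k\bmod m)\,\ell\,\mathbf 1$. This schedule is $\sigma_m$ when $m$ divides $b$. We claim that
\begin{equation}\label{eq:lower}
	\Gamma\ge c\min\{m^d/b,\,1/m\}.
\end{equation}
For $m<4d$ this follows from Proposition \ref{prop:order}. Otherwise put $M=\lfloor m/(2d)\rfloor\ge2$, and take as boxes the translates by $b\mathbb{Z}^d$ of
$$
	\Lambda=\prod_{i=1}^d\big[\,2(i-1)M\ell,\ (2i-1)M\ell\,\big).
$$
They cover a fraction $\alpha\ge(8d)^{-d}$ of the sites. At step $k\in\{1,\dots,m\}$ of a period, $\Lambda$ is cut in direction $i$ exactly when $2(i-1)M<k<(2i-1)M$. These cuts run through all the interfaces between the slabs normal to direction $i$.

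Let round $i$ consist of the steps $2(i-1)M<k\le2iM$, with the last round extended to $k=m$. Its final $M$ steps leave $\Lambda$ uncut. So the schedule slices the boxes with $T=m$ and $\tau=M$. Proposition \ref{prop:slice} gives $\Gamma\ge(c/m)\min\{1,M^d/\ell\}$, which implies \eqref{eq:lower}. This is the lower bound in Theorem \ref{thm:cycle}. Taking $m=\lfloor b^{1/(d+1)}\rfloor$ gives the last claim of Theorem \ref{thm:any}.

For Corollary \ref{cor:abs} we have $\ell=m^d$, and $Q=m^d$ satisfies \eqref{eq:Q} when $m$ is large. Then $\lambda$ is of order $m^d\log m$, and $\loss(\sigma_m)\ge c\lambda/m$. In the same model, Theorem \ref{thm:any} bounds the loss of any fixed cubic partition, and of the sweep, by $C\lambda/b\le C(\log m)/m$.

For Theorem \ref{thm:three}(b), each of $\mathcal S,\mathcal V,\mathcal H$ has a fraction at most $C/\ell$ of border sites, so part (a) gives the upper bound. The cycle $(\mathcal V,\mathcal S,\mathcal H,\mathcal S)$ slices every square of $\mathcal S$, with $M=\ell$, $\tau=1$, $T=4$ and $\alpha=1$. Here $\tau M^{d-1}/\ell=1$, and Proposition \ref{prop:slice} gives $\Gamma\ge c$. \qed

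\end{document}
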